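# Sharp Monotonicity Thresholds for MIMO Throughput Games on Semidefinite Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the throughput game on a multiple-input multiple-output (MIMO) interference network is monotone. Majlesinasab et al. (2019) use monotonicity to apply matrix mirror descent to this game and assert that it holds for all channels, which is not the case. The known sufficient conditions, on the other hand, are void at high signal-to-noise ratio (SNR). In the first part of the paper, we prove an explicit sufficient condition valid at any SNR. In the second part, we show that it is sharp at high SNR for generic square channels on every strongly connected network. Apart from boundary cases, a weighted version of the game is monotone exactly when two conditions hold. The link strengths must satisfy the information-theoretic condition for optimality of treating interference as noise, and the interference graph must have spectral radius below four. We also locate the threshold when the spectral radius equals four. For $N$ fully connected users with interference level $\mathrm{SNR}^{\alpha}$, the critical exponent is $1/2$ for $N\le4$, $2/5$ for $N=5$, and $0$ for $N\ge6$. For $\alpha<1$ and enough antennas, the same exponent decides whether the Nash equilibrium stays unique under all convex transmission costs.

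## 1 Introduction

We study a game among $N\ge2$ wireless links. User $i$ has $n_i$ transmit and $m_i$ receive antennas, and $H_{ji}\in\mathbb C^{m_i\times n_j}$ is the channel from transmitter $j$ to receiver $i$. Power budgets and noise covariances are absorbed into the channels. User $i$ picks a covariance matrix from the full-power set or the budget set,

$$\mathcal X_i\triangleq\{X_i\succeq0:\operatorname{tr}X_i=1\},\qquad \mathcal X_i^{\le}\triangleq\{X_i\succeq0:\operatorname{tr}X_i\le1\},$$

in order to

$$\underset{X_i}{\text{maximize}}\quad R_i(X)-f_i(X_i),\qquad R_i(X)\triangleq\log\det W_i-\log\det W_{-i}. \tag{1}$$

Here $W_{-i}\triangleq I+\sum_{j\ne i}H_{ji}X_jH_{ji}^\dagger$ and $W_i\triangleq W_{-i}+H_{ii}X_iH_{ii}^\dagger$. The cost $f_i$ is convex and differentiable, and $f_i=0$ gives the plain throughput game. The variational inequality (VI) associated with the throughputs has the mapping $F=(F_1,\dots,F_N)$, where

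$$F_i(X)\triangleq-\nabla_{X_i}R_i(X)=-H_{ii}^\dagger W_i^{-1}H_{ii}.$$

Majlesinasab et al. (2019) develop an averaging matrix stochastic mirror descent (A-M-SMD) method for monotone VIs. They apply it to (1) through their Lemma 13, which states that $F$ is always monotone. That lemma is incorrect (see Section 2), and this raises our question: *for which networks is the throughput game monotone?*

When all users share one receiver, the game has a concave potential and is monotone (Mertikopoulos et al. (2012)). For separate receivers, Scutari et al. (2009) prove uniqueness of the equilibrium under weak interference. Their argument uses the water-filling form of the best response, so it gives neither monotonicity of $F$ nor a result with general costs. Mertikopoulos et al. (2017) analyze matrix exponential learning under a stability hypothesis on the equilibrium.

The closest work is Scutari et al. (2014). They obtain sufficient conditions for monotonicity of $F$ by bounding each block of its Jacobian separately over the feasible set. Such a test fails at high SNR once the interference exceeds the noise (Remark 2). We know of no earlier condition for this game that has a matching converse. In a different setting, Harks (2026) shows that one curvature threshold governs both monotonicity and uniqueness in atomic splittable congestion games.

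We first prove a sufficient condition that holds at finite SNR (Theorem 1). We then let each link have strength $P^{\alpha_{ji}}$ with $P\to\infty$, as in Etkin et al. (2008). Let $\rho$ be the spectral radius of the interference graph, let $a$ be the smallest exponent of an interfering link, and define

$$\tau\triangleq\min_j\Big(\alpha_{jj}-\max_{k\to j}\alpha_{kj}-\max_{j\to i}\alpha_{ji}\Big),\qquad
\tau_c\triangleq\begin{cases}0,&\rho<4,\\ a/2,&\rho=4,\\ +\infty,&\rho>4.\end{cases} \tag{2}$$

For generic square channels with at least two antennas, some weighting of the users makes $F$ strongly monotone on the budget sets if $\tau>\tau_c$. No weighting makes it monotone if $\tau<\tau_c$ (Theorem 2). If $-a<\tau<\tau_c$ and there are enough antennas, suitable convex quadratic costs produce two Nash equilibria (Theorem 3).

The inequality $\tau\ge0$ is exactly the condition under which Geng et al. (2015) prove, for single-antenna networks, that treating interference as noise achieves the capacity region to within a constant gap. Here it arises from the Jacobian of $F$, with no coding argument. Table 1 compares the results.

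**Table 1.** Fully connected networks with direct gains $P$ and cross gains $P^\alpha$, for $0<\alpha<1$ and large $P$

| Reference | Property | Covers convex costs | Range |
|---|---|---|---|
| Scutari et al. (2009) | uniqueness | no | all $\alpha$ |
| Scutari et al. (2014) | monotonicity, uniqueness | yes | empty |
| This paper, $N\le4$ | monotonicity, uniqueness | yes | $\alpha<1/2$, sharp |
| This paper, $N=5$ | monotonicity, uniqueness | yes | $\alpha<2/5$, sharp |
| This paper, $N\ge6$ | both fail, given enough antennas | yes | all $\alpha$ |

Section 2 motivates the question and Section 3 collects two lemmas. Section 4 proves the sufficient condition, and Section 5 proves its sharpness. Section 6 treats symmetric networks, and Section 7 concludes. Routine proofs are in the Appendix.

**Notation.** We write $\mathcal X=\prod_i\mathcal X_i$ and $\mathcal X^\le=\prod_i\mathcal X^\le_i$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For Hermitian matrices, $\langle B,B'\rangle\triangleq\operatorname{tr}(BB')$. At a given profile $X$, receiver $i$ carries the inner product $\langle B,B'\rangle_i\triangleq\operatorname{tr}(W_i^{-1}BW_i^{-1}B')$. A *direction* is a tuple $\Delta=(\Delta_1,\dots,\Delta_N)$ of Hermitian matrices. Inequalities between vectors are componentwise.

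## 2 Motivation and Source Problems

Two uses of monotonicity lead to our question.

**(a) Learning under noisy feedback.** The rate guarantee for A-M-SMD assumes a monotone mapping. The proof of Lemma 13 in Majlesinasab et al. (2019) applies concavity of $R_i$ in $X_i$ to two profiles that also differ in the other users' variables, and this step is invalid.

For example, take $N=2$, $H_{11}=H_{22}=I_2$ and $H_{12}=H_{21}=\sqrt g\,I_2$. Perturb $X_1=X_2=I_2/2$ in a traceless direction with $\Delta_2=-\Delta_1\neq0$. The Jacobian form (3) below is then a positive multiple of $1-g$, which is negative for $g>1$. We will see that monotonicity also fails under far weaker interference.

**(b) Costs and constraints.** Cognitive radio models add interference limits and shaping constraints to the throughput game (Scutari et al. (2014)), and such limits can also be imposed through penalties. The water-filling formula is then lost. Monotonicity survives the addition of any convex costs and constraints, so one condition on the channels covers all of these variants.

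## 3 Preliminaries

Following Rosen (1965), we allow the users to be weighted.

**Definition 1.** Let $w>0$ and $\mu\ge0$. The mapping $F$ is *$w$-monotone with modulus $\mu$* on a convex set if all $X,X'$ in that set satisfy

$$\sum_iw_i\langle F_i(X)-F_i(X'),X_i-X_i'\rangle\ge\mu\sum_iw_i\|X_i-X_i'\|_F^2 .$$

It is *diagonally monotone* if this holds for some $w>0$, and *strongly* so if $\mu>0$. Equal weights give ordinary monotonicity.

Differentiating $F_i$ along a direction $\Delta$ gives the quadratic form

$$q_i(X,\Delta)\triangleq\langle\Delta_i,DF_i(X)[\Delta]\rangle=\Big\langle H_{ii}\Delta_iH_{ii}^\dagger,\ \sum_{j=1}^NH_{ji}\Delta_jH_{ji}^\dagger\Big\rangle_i. \tag{3}$$

The next two lemmas reduce our questions to the signs of these forms. Their proofs are in the Appendix. The second is an elementary converse to the standard uniqueness argument for P-functions (cf. Facchinei and Pang (2003)).

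**Lemma 1.** $F$ is $w$-monotone with modulus $\mu$ on $\mathcal X^\le$ if and only if $\sum_iw_iq_i(X,\Delta)\ge\mu\sum_iw_i\|\Delta_i\|_F^2$ for all $X\in\mathcal X^\le$ and all directions $\Delta$.

**Lemma 2 (Two equilibria).** Suppose $X\in\mathcal X$, and suppose $\operatorname{tr}\Delta_i=0$ and $q_i(X,\Delta)<0$ for every $i$. Then $F$ is not diagonally monotone on $\mathcal X$. Moreover, there are convex quadratic costs for which (1) has at least two Nash equilibria, whether it is played on $\mathcal X$ or on $\mathcal X^\le$.

## 4 A Sufficient Condition for Monotonicity

In this section each $H_{ii}$ has full column rank and the cross channels are arbitrary. Define

$$s_i\triangleq\lambda_{\min}(H_{ii}^\dagger H_{ii}),\quad g_{ji}\triangleq\|H_{ji}\|_2^2,\quad \nu_j\triangleq\frac{1+\sum_{k\ne j}g_{kj}}{s_j},\quad \delta\triangleq\max_i\sum_{j\ne i}g_{ji}\nu_j .$$

Each term of $\delta$ is the interference a user causes, times the interference and noise it receives, divided by its SNR.

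**Theorem 1.** Let $\theta\in(0,1)$ satisfy $\theta\ge\delta$. Define the $N\times N$ matrix $\Gamma$ by $\Gamma_{jj}=0$ and

$$\Gamma_{ji}\triangleq\frac{g_{ji}+g_{ji}\nu_j/\theta}{1+g_{ji}}\in[0,1],\qquad j\ne i.$$

Suppose $w>0$ and $\Gamma w\le rw$ with $r<4(1-\theta^2)$. Then $F$ is $w$-monotone on $\mathcal X^\le$ with modulus

$$\mu=\Big(1-\sqrt{\tfrac{r}{4(1-\theta^2)}}\Big)\big(1+\max_i\nu_i\big)^{-2}>0. \tag{4}$$

For instance, if $N\le4$ and $\delta<1/2$, then equal weights and $r=3$ show that $F$ is strongly monotone.

*Proof.* Fix $X\in\mathcal X^\le$ and a direction $\Delta$. Put

$$S_i\triangleq(H_{ii}^\dagger W_{-i}^{-1}H_{ii})^{-1},\qquad M_i\triangleq X_i+S_i,\qquad \widetilde M_i\triangleq X_i+S_i/\theta,$$

$$\Lambda_i\triangleq M_i^{-1/2}S_iM_i^{-1/2},\qquad Z_i\triangleq M_i^{-1/2}\Delta_iM_i^{-1/2},\qquad \widetilde Z_i\triangleq\widetilde M_i^{-1/2}\Delta_i\widetilde M_i^{-1/2}.$$

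Then $0\prec S_i\preceq\nu_iI$ and $0\prec\Lambda_i\preceq I$. Direct multiplication gives $W_iW_{-i}^{-1}H_{ii}S_i=H_{ii}M_i$. Hence

$$W_i^{-1}H_{ii}=W_{-i}^{-1}H_{ii}S_iM_i^{-1},\qquad F_i(X)=-M_i^{-1}. \tag{5}$$

Let $U_i\triangleq W_{-i}^{-1/2}H_{ii}S_i^{1/2}$, so that $U_i^\dagger U_i=I$, and let $C_{ji}\triangleq W_{-i}^{-1/2}H_{ji}\widetilde M_j^{1/2}$. By (3) and (5),

$$q_i=\|Z_i\|_F^2+\Big\langle U_iS_i^{1/2}M_i^{-1}\Delta_iM_i^{-1}S_i^{1/2}U_i^\dagger,\ \sum_{j\ne i}C_{ji}\widetilde Z_jC_{ji}^\dagger\Big\rangle. \tag{6}$$

The first argument of this inner product has Frobenius norm $\phi_i\triangleq\operatorname{tr}(\Lambda_iZ_i\Lambda_iZ_i)^{1/2}$. We bound the second argument in terms of $\psi_j\triangleq\|\widetilde Z_j\|_F$.

Since $\sum_{j\ne i}H_{ji}S_jH_{ji}^\dagger\preceq\delta I\preceq\theta I$, we have $\sum_{j\ne i}H_{ji}\widetilde M_jH_{ji}^\dagger\preceq W_{-i}$. Thus the block row $C=[C_{ji}]_{j\ne i}$ satisfies $\|C\|_2\le1$.

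Next, $B\triangleq H_{ji}X_jH_{ji}^\dagger$ has its spectrum in $[0,g_{ji}]$. The function $t\mapsto(t+g_{ji}\nu_j/\theta)/(1+t)$ is nondecreasing, because $g_{ji}\nu_j\le\theta$. Therefore

$$H_{ji}\widetilde M_jH_{ji}^\dagger\preceq B+(g_{ji}\nu_j/\theta)I\preceq\Gamma_{ji}(I+B)\preceq\Gamma_{ji}W_{-i},$$

so $\|C_{ji}\|_2^2\le\Gamma_{ji}$. With $\widetilde Z=\operatorname{diag}(\widetilde Z_j)_{j\ne i}$, the two bounds give

$$\|C\widetilde ZC^\dagger\|_F^2\le\|C\widetilde Z\|_F^2=\sum_{j\ne i}\|C_{ji}\widetilde Z_j\|_F^2\le\sum_j\Gamma_{ji}\psi_j^2 .$$

We sum (6) with weights $w_i$ and use the Cauchy–Schwarz inequality together with $\Gamma w\le rw$:

$$\begin{aligned}\sum_iw_i\big(\|Z_i\|_F^2-q_i\big)&\le\Big(\sum_iw_i\phi_i^2\Big)^{1/2}\Big(r\sum_jw_j\psi_j^2\Big)^{1/2}\\&\le\sqrt{\tfrac{r}{4(1-\theta^2)}}\ \sum_iw_i\big((1-\theta^2)\phi_i^2+\psi_i^2\big).\end{aligned} \tag{7}$$

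We claim that

$$(1-\theta^2)\phi_i^2+\psi_i^2\le\|Z_i\|_F^2. \tag{8}$$

Work in an eigenbasis of $\Lambda_i$, with eigenvalues $e_u\in(0,1]$. In this basis $M_i^{1/2}\widetilde M_i^{-1}M_i^{1/2}=(I-\Lambda_i+\Lambda_i/\theta)^{-1}$ is diagonal, with entries $\beta_u=(1-e_u+e_u/\theta)^{-1}$. The left side of (8) equals

$$\sum_{u,v}\big((1-\theta^2)e_ue_v+\beta_u\beta_v\big)\,|[Z_i]_{uv}|^2 .$$

The function $h(e)=(1-\theta^2)e^2+(1-e+e/\theta)^{-2}$ is convex on $[0,1]$, and $h(0)=h(1)=1$. By Cauchy–Schwarz, each coefficient above is at most $\sqrt{h(e_u)h(e_v)}\le1$. This proves (8).

Finally, $M_i\preceq(1+\nu_i)I$ gives $\|Z_i\|_F\ge\|\Delta_i\|_F/(1+\nu_i)$. The theorem follows from (7), (8) and Lemma 1. ∎

**Remark 1.** Inequality (8) explains the number four. For small $\theta$, a user affects the others through directions where its signal dominates ($e_u\approx0$). It is affected by them in directions where its signal is absent ($e_u\approx1$). The coupling thus resembles an operator whose square is zero. The numerical radius of such an operator is half its norm (Haagerup and de la Harpe (1992)), and here the norm is about $\sqrt r$.

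Next, we record the consequence for A-M-SMD. With a constant stepsize $\eta$ and gradient estimates $\Phi_{i,t}$, the method of Majlesinasab et al. (2019) reads

$$Y_{i,0}=0,\quad X_{i,t}=\frac{\exp Y_{i,t}}{\operatorname{tr}\exp Y_{i,t}},\quad Y_{i,t+1}=Y_{i,t}-\eta\Phi_{i,t},\quad \overline X_{i,T}=\frac1T\sum_{t<T}X_{i,t}.$$

**Corollary 1 (Uniqueness and rate).** Let the hypotheses of Theorem 1 hold, with $\sum_iw_i=1$. For any convex costs, (1) has exactly one Nash equilibrium on any product of nonempty closed convex subsets of the sets $\mathcal X_i^\le$.

Let $X^*$ be the equilibrium on $\mathcal X$, and let $n=\max_in_i\ge2$. Suppose that, given the past, the Hermitian matrix $\Phi_{i,t}$ has mean $F_i(X_t)+\nabla f_i(X_{i,t})$ and satisfies $\mathbb E\|\Phi_{i,t}\|_2^2\le C_0^2$. Then the stepsize $\eta=C_0^{-1}\sqrt{\log n/T}$ gives

$$\mathbb E\sum_iw_i\|\overline X_{i,T}-X_i^*\|_F^2\le\frac{2C_0}{\mu}\sqrt{\frac{\log n}{T}}. \tag{9}$$

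The proof is standard and appears in the Appendix. The algorithm does not need to know $w$.

## 5 Sharp Thresholds at High SNR

### 5.1 Assumptions and Main Results

Fix a directed graph on the users, without loops. We write $j\to i$ when transmitter $j$ interferes with receiver $i$.

**Assumption 1.** The graph is strongly connected, and $n_i=m_i=n\ge2$ for all $i$. If $j=i$ or $j\to i$, then $H_{ji}=P^{\alpha_{ji}/2}\hat H_{ji}$, where $\alpha_{ji}>0$ and the invertible matrix $\hat H_{ji}$ do not depend on $P$. Otherwise $H_{ji}=\hat H_{ji}=0$.

For a walk $k\to j\to i$, where $i=k$ is allowed, put

$$G_{kji}\triangleq\hat H_{ji}\hat H_{jj}^{-1}\hat H_{kj},\qquad \tau_{kji}\triangleq\alpha_{jj}-\alpha_{kj}-\alpha_{ji}.$$

**Assumption 2.** No $G_{kji}$ is a scalar multiple of $\hat H_{ki}$.

Assumption 2 holds for almost every choice of the matrices $\hat H_{ji}$. In particular, it holds almost surely under Rayleigh fading.

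Let $A$ be the adjacency matrix, with $A_{ji}=1$ if $j\to i$. Let $\rho$ be its spectral radius and $d$ the largest in-degree. The Perron–Frobenius theorem gives $\pi>0$ with $\pi^TA=\rho\pi^T$. Recall $\tau$ and $\tau_c$ from (2), where $\tau=\min\tau_{kji}$ and $a=\min_{j\to i}\alpha_{ji}$. Every user has an incoming and an outgoing edge, so

$$\alpha_{ii}-\alpha_{ki}\ge\tau+a\ \text{ for all }k\to i,\qquad \alpha_{ii}\ge\tau+2a. \tag{10}$$

Below, the positive constants $c,c',c_1$ and those implicit in $O(\cdot)$ do not depend on $P$.

**Theorem 2 (Monotonicity threshold).** Let Assumptions 1 and 2 hold.

(a) If $\tau>\tau_c$, then $F$ is strongly diagonally monotone on $\mathcal X^\le$, and hence on $\mathcal X$, for all large $P$.

(b) If $\tau<\tau_c$, then for all large $P$ the mapping $F$ is not diagonally monotone on $\mathcal X^\le$, even with weights that depend on $P$.

**Theorem 3 (Uniqueness threshold).** Let Assumptions 1 and 2 hold, with $\tau>-a$ and $n\ge2d+3$. Let the game be played on either $\mathcal X$ or $\mathcal X^\le$.

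(a) If $\tau>\tau_c$, then for all large $P$, game (1) has a unique Nash equilibrium for every choice of convex costs.

(b) If $\tau<\tau_c$, then for all large $P$ there are convex quadratic costs for which (1) has at least two Nash equilibria. Moreover, $F$ is not diagonally monotone even on $\mathcal X$.

### 5.2 Test Directions

Both converses use one family of low-rank profiles. A *test* consists of the following data, all independent of $P$:

- a set $K$ of active users;
- for each $k\in K$, a matrix $V_k$ with $n$ rows and a Hermitian matrix $Z_k$ of matching size, with $\|V_k\|_F=\|Z_k\|_F=1$;
- a user $\ell$ and a unit vector $y\in\mathbb C^n$.

We require two properties.

**(T1)** For each $i$, the columns of the matrices $\hat H_{ki}V_k$, over all $k\in K$ with $k=i$ or $k\to i$, are jointly linearly independent.

**(T2)** $y^\dagger\hat H_{k\ell}V_k=0$ for all $k\in K$.

Set $X_k\triangleq V_kV_k^\dagger$ and $Q_k\triangleq V_kZ_kV_k^\dagger$ for $k\in K$, and $X_k=Q_k=0$ otherwise. In the direction built next, each user cancels half of the perturbation that it receives. User $\ell$ also moves along the quiet receive direction $y$.

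**Lemma 3.** Let Assumption 1 hold with $\tau>-a$, and fix a test. Let $\sigma\ge0$ and $x\in\mathbb R_+^N$ be bounded functions of $P$, with $x_k=0$ for $k\notin K$. There is a direction $\Delta$ such that, for every $i$,

$$q_i(X,\Delta)=x_i-\frac14\sum_{k\to i}x_k+\mathbf 1_{\{i=\ell\}}(\sigma^2-\sigma b)+O(P^{-a}+P^{-a-\tau}), \tag{11}$$

where

$$b\triangleq\frac12\sum_{k\to j\to\ell}\sqrt{x_k}\,P^{-\tau_{kj\ell}}\,y^\dagger G_{kj\ell}Q_kG_{kj\ell}^\dagger y .$$

If all users are active and every $Q_k$ is traceless, then every $\Delta_i$ is traceless.

*Proof.* Let $\sigma_i=\sigma\mathbf 1_{\{i=\ell\}}$ and define

$$E_i\triangleq H_{ii}^{-1}\Big(\sigma_iyy^\dagger-\frac12\sum_{k\to i}\sqrt{x_k}\,H_{ki}Q_kH_{ki}^\dagger\Big)H_{ii}^{-\dagger},\qquad \Delta_i\triangleq\sqrt{x_i}\,Q_i+E_i-\operatorname{tr}(E_i)X_i .$$

The claim about traces is immediate. Since $\|E_i\|_F=O(\max_{k\to i}P^{\alpha_{ki}-\alpha_{ii}})$, relation (10) and the definition of $\tau$ give

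$$\operatorname{tr}E_i=O(P^{-a-\tau}),\qquad B_i\triangleq\sum_{j\to i}H_{ji}E_jH_{ji}^\dagger=O(P^{-\tau}). \tag{12}$$

Let $L_i$ be the block row of the matrices $H_{ki}V_k$, with $k$ ranging as in (T1). Then $W_i=I+L_iL_i^\dagger$. If $L_i$ is empty, the terms containing it below are absent. By (10), $\alpha_{ii}>a$, so (T1) implies $L_i^\dagger L_i\succeq cP^aI$. From $W_i^{-1}L_i=L_i(I+L_i^\dagger L_i)^{-1}$ we obtain

$$L_i^\dagger W_i^{-1}L_i=I+O(P^{-a}),\qquad \|W_i^{-1}L_i\|_2^2=O(P^{-a}). \tag{13}$$

The two arguments of (3) are

$$H_{ii}\Delta_iH_{ii}^\dagger=L_i\Theta_iL_i^\dagger+\sigma_iyy^\dagger,\qquad \sum_jH_{ji}\Delta_jH_{ji}^\dagger=L_i\Theta_i'L_i^\dagger+\sigma_iyy^\dagger+B_i ,$$

where $\Theta_i$ and $\Theta_i'$ are bounded and block diagonal. For $k=i$, both have the block $\sqrt{x_i}Z_i-\operatorname{tr}(E_i)I$. For $k\to i$, their blocks are $-\frac12\sqrt{x_k}Z_k$ and $\frac12\sqrt{x_k}Z_k-\operatorname{tr}(E_k)I$, respectively. By (12) and (13),

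$$\langle L_i\Theta_iL_i^\dagger,L_i\Theta'_iL_i^\dagger\rangle_i=\operatorname{tr}(\Theta_i\Theta_i')+O(P^{-a})=x_i-\frac14\sum_{k\to i}x_k+O(P^{-a}+P^{-a-\tau}),$$

$$|\langle L_i\Theta_iL_i^\dagger,B_i\rangle_i|\le\|W_i^{-1}L_i\|_2^2\,\|\Theta_i\|_F\|B_i\|_F=O(P^{-a-\tau}).$$

The remaining terms occur only for $i=\ell$. By (T2), $L_\ell^\dagger y=0$ and $W_\ell y=y$, so these terms sum to $\sigma^2+\sigma y^\dagger B_\ell y$. For $j\to\ell$ we have $\sigma_j=0$ and $H_{j\ell}H_{jj}^{-1}H_{kj}=P^{-\tau_{kj\ell}/2}G_{kj\ell}$. Hence $y^\dagger B_\ell y=-b$. ∎

From now on, fix a walk $k_0\to j_0\to\ell$ with $\tau_{k_0j_0\ell}=\tau$. The next lemma supplies tests for which $b$ is of order $P^{-\tau}$.

**Lemma 4.** Let Assumptions 1 and 2 hold.

(a) There are unit vectors $y,v$ with $y^\dagger\hat H_{k_0\ell}v=0$ and $y^\dagger G_{k_0j_0\ell}v\ne0$.

(b) If $n\ge2d+3$, there is a test in which all users are active, every $Q_k$ is traceless, and $b\ge c\sqrt{x_{k_0}}P^{-\tau}$ for all $x\ge0$.

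*Proof.* (a) Write $\hat H=\hat H_{k_0\ell}$ and $G=G_{k_0j_0\ell}$. It suffices to find $y$ with $G^\dagger y\notin\operatorname{span}(\hat H^\dagger y)$. If $\hat H=0$, any $y\neq0$ works. If $\hat H$ is invertible and no such $y$ exists, then every nonzero vector is an eigenvector of $\hat H^{-\dagger}G^\dagger$. That matrix is then scalar, contrary to Assumption 2.

(b) Take $y,v$ from (a). We use $V_k=[u_k\ \ u_k']/\sqrt2$ with unit vectors $u_k,u_k'$, and $Z_k=\operatorname{diag}(1,-1)/\sqrt2$. Then $\operatorname{tr}Q_k=0$.

We pick the vectors one at a time, starting with $u_{k_0}=v$. To preserve (T1), each new vector must avoid one subspace for each receiver that it reaches, namely the preimage of the span of the earlier columns at that receiver. This is possible inside any subspace whose dimension exceeds that of each forbidden one.

First pick each $u_k'$ subject to $y^\dagger\hat H_{k\ell}u_k'=0$ and $y^\dagger G_{kj\ell}u_k'=0$ for all $j$ with $k\to j\to\ell$. These equations leave dimension at least $n-1-d\ge d+2$, while the forbidden subspaces have dimension at most $d+1$.

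Then pick each $u_k$ with $k\ne k_0$ subject to $y^\dagger\hat H_{k\ell}u_k=0$. This leaves dimension at least $2d+2$, while the forbidden subspaces have dimension at most $2d+1$.

Both (T1) and (T2) now hold. Every term of $b$ is nonnegative, and the term of the walk $k_0\to j_0\to\ell$ gives the stated bound. ∎

### 5.3 Proofs of the Main Results

*Proof of Theorem 2(a).* We have $0<\delta=O(P^{-\tau})$, which tends to zero. Apply Theorem 1 with $\theta=2\delta$. The matrix $\Gamma$ vanishes off the edges, and on each edge

$$1-\frac1{1+g_{ji}}\le\Gamma_{ji}\le1-\frac1{2(1+g_{ji})}. \tag{14}$$

Let $r$ be the spectral radius of $\Gamma$, and let $w>0$ satisfy $\Gamma w=rw$ and $\sum_iw_i=1$. Since $\Gamma\le A$, we have $r\le\rho$. If $\rho<4$, then $r<4(1-\theta^2)$ for large $P$.

Now let $\rho=4$. Since $\Gamma\to A$, the vector $w$ converges to the positive right Perron vector of $A$. Applying (14) to an edge with exponent $a$ gives

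$$(4-r)\,\pi^Tw=\pi^T(A-\Gamma)w\ge cP^{-a}.$$

Because $\tau>a/2$, we have $\theta^2=o(P^{-a})$. Again $r<4(1-\theta^2)$ for large $P$. ∎

*Proof of Theorem 2(b).* Suppose that $F$ is $w$-monotone on $\mathcal X^\le$ along a sequence $P\to\infty$, with $w=w(P)$ and $\sum_iw_i=1$.

*Step 1: an inequality on each edge.* Fix an edge $j\to i$, a profile $X\in\mathcal X^\le$ and a unit vector $z_i$. Put $z_j=(H_{ji}H_{jj}^{-1})^\dagger z_i$. For real $t_i,t_j$ and $k\in\{i,j\}$, define $\Delta_k$ by

$$H_{kk}\Delta_kH_{kk}^\dagger=t_k\,\frac{W_kz_kz_k^\dagger W_k}{z_k^\dagger W_kz_k},$$

and let the other components of $\Delta$ vanish. By (3),

$$\sum_kw_kq_k=w_it_i^2+w_jt_j^2+(w_i\kappa+w_j\kappa')t_it_j,\qquad \kappa=\frac{z_j^\dagger W_jz_j}{z_i^\dagger W_iz_i}.$$

Here $\kappa'\ge0$, because it is an inner product of two positive semidefinite matrices. By Lemma 1 this form in $(t_i,t_j)$ is nonnegative, so

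$$w_i\kappa^2\le4w_j. \tag{15}$$

*Step 2: the weights are bounded below.* Take $X_j=I/n$ and let all other users be silent. With $p=\|H_{ji}^\dagger z_i\|^2/n$, we get $\kappa\ge p/(1+p)\ge1/2$ for large $P$. Thus $w_i\le16w_j$ on every edge. Strong connectivity gives $\min_iw_i\ge16^{1-N}/N$.

*Step 3: $\tau\ge0$.* Take $y,v$ from Lemma 4(a). Let $X_{k_0}=vv^\dagger$ and let all other users be silent. Apply Step 1 to the edge $j_0\to\ell$ with $z_\ell=y$. Then $y^\dagger W_\ell y=1$, and so

$$\kappa\ge P^{-\tau}|y^\dagger G_{k_0j_0\ell}v|^2 .$$

By (15) and Step 2, $\kappa$ is bounded. Hence $\tau\ge0$. Since $\tau<\tau_c$, either $\rho>4$, or $\rho=4$ and $2\tau<a$.

*Step 4: the spectral radius.* For each user $k$, apply Lemma 3 with $K=\{k\}$, $x_k=1$, $Z_k=1$, and a unit vector $V_k$ satisfying (T2). Property (T1) is automatic. Lemma 1 and (11) give

$$0\le w_k-\tfrac14(Aw)_k+w_\ell(\sigma^2-\sigma b)+O(P^{-a}).$$

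For $k\ne k_0$, take $\sigma=0$. For $k=k_0$, take $V_k=v$. Then all terms of $b$ are nonnegative and $b\ge cP^{-\tau}$, and we take $\sigma=cP^{-\tau}/2$. Multiplying the $k$th inequality by $\pi_k$, summing, and using Step 2, we obtain

$$0\le(1-\rho/4)\,\pi^Tw-c'P^{-2\tau}+O(P^{-a}).$$

In both cases left by Step 3, the right side is negative for large $P$. This is a contradiction. ∎

*Proof of Theorem 3.* Part (a) follows from the proof of Theorem 2(a) and Corollary 1. For (b), use the test of Lemma 4(b). By Lemma 2, it suffices to choose $x$ and $\sigma$ so that (11) is negative for every $i$. The error term in (11) tends to zero because $\tau>-a$.

Let $\zeta_i=5^{-\operatorname{dist}(\ell,i)}$, where the distance is the length of a shortest directed path from $\ell$ to $i$. Every $i\ne\ell$ has an in-neighbor $k$ with $\zeta_k=5\zeta_i$. Therefore

$$\zeta_i-\frac14\sum_{k\to i}\zeta_k\le\begin{cases}-\zeta_i/4,&i\ne\ell,\\ 1,&i=\ell.\end{cases}$$

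The following three cases cover $\tau<\tau_c$.

*Case 1: $\rho>4$.* Take $x=\pi$ and $\sigma=0$. Then $q_i\to(1-\rho/4)\pi_i<0$.

*Case 2: $\tau<0$.* Take $x=\zeta$ and $\sigma=1$. For $i\ne\ell$ we get $q_i\le-\zeta_i/4+o(1)$. Also $q_\ell\le2-b+o(1)\to-\infty$.

*Case 3: $\rho=4$ and $0\le\tau<a/2$.* Let $c_1=c\sqrt{\pi_{k_0}}$, with $c$ from Lemma 4(b). Take $\sigma=c_1P^{-\tau}/3$ and $x=\pi+\sigma^2\zeta$. Then $b\ge3\sigma$, and the contribution of $\pi$ to $x_i-\frac14\sum_{k\to i}x_k$ vanishes. Thus

$$q_i\le-\sigma^2\zeta_i/4+O(P^{-a})\quad(i\ne\ell),\qquad q_\ell\le-\sigma^2+O(P^{-a}).$$

Both bounds are negative for large $P$, since $P^{-a}=o(\sigma^2)$. ∎

## 6 Application to Symmetric Networks

### 6.1 Critical Exponents

**Corollary 2.** Let Assumptions 1 and 2 hold on the complete graph, with $\alpha_{ii}=1$ and $\alpha_{ji}=\alpha\in(0,1)$ for $j\ne i$. Define

$$\alpha^*_N\triangleq\begin{cases}1/2,&N\in\{2,3,4\},\\ 2/5,&N=5,\\ 0,&N\ge6.\end{cases}$$

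The following statements hold for all large $P$.

(a) If $\alpha<\alpha_N^*$, then $F$ is strongly monotone on $\mathcal X^\le$ with equal weights.

(b) If $\alpha>\alpha_N^*$, then no weights make $F$ monotone on $\mathcal X^\le$.

(c) If $\alpha>\alpha_N^*$ and $n\ge2N+1$, then no weights make $F$ monotone on $\mathcal X$, and some convex quadratic costs give two Nash equilibria.

*Proof.* Here $\rho=d=N-1$, $a=\alpha$ and $\tau=1-2\alpha>-a$. For $N=5$, the equation $\tau=a/2$ gives $\alpha=2/5$. Parts (b) and (c) follow from Theorems 2 and 3. For (a), relation (14) bounds every row sum of $\Gamma$ by $r=(N-1)(1-cP^{-\alpha})$, and $\theta^2=O(P^{4\alpha-2})$. Thus Theorem 1 applies with equal weights. ∎

**Remark 2 (Blockwise tests).** The approach of Scutari et al. (2014) compares the smallest eigenvalue of each diagonal block of the Jacobian with the norms of the off-diagonal blocks, each taken at its own worst profile. In the setting of Corollary 2, the diagonal blocks are $O(1)$ at $X_i=I/n$. At $X=0$, all singular values of the off-diagonal blocks are of order $P^{1+\alpha}$. Such a test therefore fails for every $\alpha>0$ once $P$ is large. Theorem 1 avoids this loss by measuring directions in a norm that varies with $X$.

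**Remark 3 (Assumption 2 is needed).** Let $N=2$, let every $\hat H_{ji}$ be the identity, and put $\varepsilon=P^{\alpha-1}\le1$. Then $\varepsilon W_2\preceq W_1$, so $\varepsilon^2\langle B,B\rangle_1\le\langle B,B\rangle_2$ for every Hermitian $B$. Hence

$$q_1=P^2\langle\Delta_1,\Delta_1+\varepsilon\Delta_2\rangle_1\ge\tfrac12P^2\big(\langle\Delta_1,\Delta_1\rangle_1-\langle\Delta_2,\Delta_2\rangle_2\big).$$

Adding the symmetric bound gives $q_1+q_2\ge0$. This aligned game is monotone for all $\alpha\le1$. The threshold $1/2$ thus comes from the misalignment of matrix channels.

### 6.2 The Game without Costs

Loss of monotonicity does not by itself make A-M-SMD fail. Without costs, the rate survives throughout the range of Corollary 2.

**Proposition 1.** Let Assumption 1 hold, with $\alpha_{ji}<\alpha_{ii}$ on every edge, and let all $f_i=0$. For large $P$ and estimates as in Corollary 1, the bound (9) holds with $\mu=1/3$ and suitable weights.

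*Proof.* We have $\nu\triangleq\max_i\nu_i\to0$. Also $S_i(X)=H_{ii}^{-1}W_{-i}H_{ii}^{-\dagger}$ is affine in $X$. Let $X^*$ be an equilibrium on $\mathcal X$. For $\nu\le1/n$, the unique best response is $X_i^*=\lambda_iI-S_i(X^*)$, where $\lambda_i=(1+\operatorname{tr}S_i(X^*))/n\in[1/n,1]$.

For $X\in\mathcal X$, put $B_i=S_i(X)-S_i(X^*)$ and $D_i=\lambda_iI-M_i=X_i^*-X_i-B_i$. Then $\|B_i\|_2\le\nu$ and $\|B_i\|_F\le\nu\|X-X^*\|_F$. We use (5), $\operatorname{tr}(X_i-X_i^*)=0$ and $\lambda_iM_i^{-1}=I+D_iM_i^{-1}$, and finally $M_i\preceq2I$:

$$\begin{aligned}\lambda_i\langle F_i(X),X_i-X_i^*\rangle&=\operatorname{tr}\big(D_iM_i^{-1}(D_i+B_i)\big)\\&=\operatorname{tr}(D_iM_i^{-1}D_i)+\lambda_i^{-1}\langle D_i+D_iM_i^{-1}D_i,B_i\rangle\\&\ge\tfrac12(1-n\nu)\|D_i\|_F^2-n\|D_i\|_F\|B_i\|_F .\end{aligned}$$

The sum over $i$ is at least $(\frac12-o(1))\|X-X^*\|_F^2$, uniformly in $X$. This gives inequality (16) of the Appendix with $w\propto\lambda$ and $\mu=1/3$, which is all that the proof of (9) uses. ∎

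## 7 Concluding Remarks

We located the monotonicity threshold of the MIMO throughput game at high SNR, for generic square channels on every strongly connected network. It is determined by the margin $\tau$ in the condition for treating interference as noise and by the spectral radius of the interference graph. When that radius equals four, the weakest interfering link also enters. For $\tau>-a$ and enough antennas, the same threshold governs uniqueness of the equilibrium under all convex costs.

Three cases remain open. We do not decide the boundary $\tau=\tau_c$. On the full-power set $\mathcal X$, and for multiple equilibria, our converse requires $n\ge2d+3$ and $\tau>-a$. We also do not know whether linear prices alone can create a second equilibrium as soon as the threshold is crossed.

## 8 Appendix

*Proof of Lemma 1.* Sufficiency follows from

$$\langle F_i(X+\Delta)-F_i(X),\Delta_i\rangle=\int_0^1q_i(X+t\Delta,\Delta)\,dt.$$

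For necessity, apply Definition 1 to an interior point $X$ of $\mathcal X^\le$ and to $X+t\Delta$. Divide by $t^2$ and let $t\to0$. Interior points are dense in $\mathcal X^\le$, and $q_i$ is continuous. ∎

*Proof of Lemma 2.* By continuity, we may assume that every $X_i$ is positive definite. For small $t>0$, the profile $X'=X+t\Delta$ lies in $\mathcal X$. With $D_i\triangleq F_i(X)-F_i(X')$,

$$\gamma_i\triangleq\langle D_i,X_i'-X_i\rangle=-t^2q_i(X,\Delta)+o(t^2)>0\qquad\text{for all }i.$$

This rules out every weight vector. Define the convex quadratic costs

$$f_i(Y)\triangleq-\langle F_i(X),Y\rangle+\frac{\langle D_i,Y-X_i\rangle^2}{2\gamma_i}.$$

Then $\nabla f_i(X_i)=-F_i(X)$ and $\nabla f_i(X_i')=-F_i(X')$. Each payoff $R_i-f_i$ is concave in $X_i$, and its gradient in $X_i$ vanishes at both profiles. So $X$ and $X'$ are distinct Nash equilibria on either feasible set. ∎

*Proof of Corollary 1.* A continuous game on compact convex strategy sets, with each payoff concave in the player's own variable, has an equilibrium $X^*$ (Rosen (1965)). Put $\widetilde F_i=F_i+\nabla f_i$. By convexity of the costs, $\widetilde F$ is $w$-monotone with modulus $\mu$. Combining this with the equilibrium conditions $\langle\widetilde F_i(X^*),X_i-X_i^*\rangle\ge0$ gives, for all feasible $X$,

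$$\sum_iw_i\langle\widetilde F_i(X),X_i-X_i^*\rangle\ge\mu\sum_iw_i\|X_i-X_i^*\|_F^2. \tag{16}$$

If $X$ is also an equilibrium, the left side is nonpositive, so $X=X^*$.

For the rate, we use the pathwise regret bound for matrix exponential weights,

$$\sum_{t<T}\langle\Phi_{i,t},X_{i,t}-X_i^*\rangle\le\frac{\log n_i}{\eta}+\eta\sum_{t<T}\|\Phi_{i,t}\|_2^2 .$$

It is obtained by telescoping the Fenchel coupling inequality of Mertikopoulos et al. (2017), restated as Lemma 8 in Majlesinasab et al. (2019). Take expectations, sum with weights $w_i$, and apply (16) and Jensen's inequality. This gives

$$\mu T\,\mathbb E\sum_iw_i\|\overline X_{i,T}-X_i^*\|_F^2\le\frac{\log n}{\eta}+\eta TC_0^2=2C_0\sqrt{T\log n},$$

which is (9). ∎
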